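# Finite-Time Stability Under Sampling Error: An Osgood Criterion for the Lyapunov Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered finite-time control, such as the Denial of Service (DoS) design of Doostmohammadian and Meskin, starts from a Lyapunov function that tolerates a measurement error up to some threshold. This paper determines how large that threshold can be relative to the state, or equivalently, which local gains $\bar\gamma$ from error to state can be certified. The Lyapunov functions are in implication form and need only be continuous. First, an integer $k$ is associated with each controllable and observable linear plant. For $k\ge1$, no continuous, time-invariant, finite-dimensional controller has such a function with gain $\bar\gamma$ unless $\int_0 (r/\bar\gamma(r))^{1/k}\,dr/r<\infty$. Next, every gain passing this test is attained. Under state feedback, $k+1$ is the controllability index. It follows that, among locally Lipschitz control-affine plants with continuous state feedback, the Lyapunov assumptions of the DoS design can be met only by plants that are fully actuated at the origin. Finally, the double integrator is made locally finite-time input-to-state stable with any prescribed superlinear gain, so a Lyapunov function cannot in general recover the true gain.

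*Keywords:* Finite-time convergence, Input-to-state stability, Event-triggered control, Measurement error, Osgood condition, Denial-of-Service

## I. Introduction

A networked controller acts on an outdated measurement. In event-triggered control, the resulting error $e$ is kept below a state-dependent threshold, and stability is inherited from the input-to-state stability (ISS) of the loop with respect to $e$ [5]. Doostmohammadian and Meskin [1] apply this method to finite-time stability under DoS. They assume a feedback and a continuously differentiable function $V$ such that, near the origin,

$$\alpha_1(|x|)\le V(x),\qquad \dot V\le -cV^a+\gamma(|e|), \tag{1}$$

$$\gamma(4r)\le\mu\,\alpha_1^a(r). \tag{2}$$

Here $0<a<1$, $c,\mu>0$ and $\alpha_1,\gamma\in\mathcal K_\infty$. A sample is sent when $\gamma(4|e|)$ exceeds $c(1-\lambda)V^a$, where $0<\lambda<1$. Conditions (1) and (2) are their Assumptions 1 and 2, and they are verified in [1] for a scalar plant.

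*Motivation:* Condition (2) limits the gain from $e$ to $x$. When $\alpha_1$ is a power, it says that the gain is linear, so that the threshold is at least a fixed fraction of $|x|$. Linear feedback has this property but converges only exponentially. This raises the question of how much gain must be paid for finite-time convergence. The answer determines the largest usable threshold, the best certified accuracy under noise, and the plants to which [1] applies.

*Literature review:* Finite-time stability and finite-time ISS (FTISS) are developed in [2]–[4]. For integrator chains of order at least two, the homogeneous [6], [7] and implicit Lyapunov [8]–[10] designs have gains of the form $r^\kappa$ with $\kappa<1$. The recent optimal control construction [13] also rests on homogeneity. In [12] the noise gain depends on the initial state, and [16] obtains fixed-time ISS with delayed feedback, which is infinite-dimensional.

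Known limitations concern the size of fast controls [17], the noise sensitivity of time-varying prescribed-time laws [14], and the growth of the closed-loop vector field near the origin [15]. To the author's knowledge, no earlier work characterizes the attainable gains. For ordinary ISS, Lyapunov functions reproduce the gain essentially without loss [20].

*Contribution:* For linear plants, Theorems 1 and 2 give a necessary and sufficient condition for a gain to be certified locally by a continuous finite-time Lyapunov function. No regularity beyond class $\mathcal K_\infty$ is required of the gain, and dynamic output feedback is allowed. In particular, when $k\ge1$, the gain $r\log^p(1/r)$ is attainable exactly when $p>k$. This improves on every power $r^\kappa$, $\kappa<1$. Section V treats nonlinear plants and conditions (1)–(2). Theorem 3 shows, for the double integrator, that the logarithm is a cost of the Lyapunov certificate and is not forced by FTISS itself.

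Several ingredients are borrowed. The integral condition is the generalized Osgood condition for nonlinear Volterra equations [18], [19]; the version needed here is proved below. The implicit definition of a Lyapunov function comes from [8], [9], and related non-power scalings are used for hyperexponential convergence in [11].

## II. The Framework

### A. Finite-Time Input-to-State Stability

Consider a controllable and observable plant with a finite-dimensional controller,

$$\dot x=Ax+Bu,\quad y=Cx,\qquad \dot\xi=\varphi(\xi,y+e),\quad u=\psi(\xi,y+e). \tag{3}$$

The maps $\varphi,\psi$ are continuous and vanish at the origin. The state $\xi$ may be absent, and $X=(x,\xi)$. The error $e$ is measurable, with supremum norm $\|e\|$. Solutions are understood in the sense of Carathéodory and need not be unique. All statements are local, and $K$ denotes a positive constant whose value may change.

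**Definition 1** (cf. [1], [3]). The loop is *FTISS with gain* $\bar\gamma\in\mathcal K_\infty$ if there are $\alpha,T\in\mathcal K$ such that, for small $|X(0)|$ and $\|e\|$, every solution satisfies

$$|x(t)|\le\alpha(|X(0)|)+\bar\gamma(\|e\|)\ \text{ for } t\ge0,\qquad |x(t)|\le\bar\gamma(\|e\|)\ \text{ for } t\ge T(|X(0)|).$$

**Definition 2.** A *certificate* consists of a continuous positive definite function $S(X)$ and a threshold $\vartheta\in\mathcal K_\infty$ with the following property. Along every solution near the origin,

$$S(X(t_2))\le S(X(t_1))-(t_2-t_1)$$

whenever $X\ne0$ and $|e|\le\vartheta(S(X))$ on $[t_1,t_2]$. The certificate has *gain* $\bar\gamma\in\mathcal K_\infty$ if, near the origin,

$$|x|\le\bar\gamma\big(\vartheta(S(X))\big). \tag{4}$$

A certificate gives $S(X(t))\le\max\{S(X(0))-t,\ \vartheta^{-1}(\|e\|)\}$, and hence FTISS with gain $\bar\gamma$. The function $V=S^{1/(1-a)}$ is then a finite-time ISS-Lyapunov function in implication form. Conversely, (1) provides the certificate

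$$S=\frac{V^{1-a}}{c\lambda(1-a)},\qquad \vartheta(S)=\gamma^{-1}\big(c(1-\lambda)V^a\big),\qquad \bar\gamma(r)=\alpha_1^{-1}\Big(\big(\tfrac{\gamma(r)}{c(1-\lambda)}\big)^{1/a}\Big). \tag{5}$$

The mechanism of [1] transmits when $|e|>\vartheta(S)/4$. By (4), a small gain means a large threshold.

### B. Background on the Structure of the Plant

Let $\mathcal R_0=\{0\}$, $\mathcal U_0=\mathbb R^n$, and

$$\mathcal R_i=\operatorname{im}[B,AB,\dots,A^{i-1}B],\qquad \mathcal U_j=\bigcap_{l<j}\ker CA^l .$$

States in $\mathcal U_j$ are hard to see in a short time, and states outside $\mathcal R_i$ are hard to remove in a short time. Define

$$k=\max\{\,i+j:\ \mathcal U_j\not\subset\mathcal R_i\,\}. \tag{6}$$

For $C=I$ we have $k=\nu-1$, where $\nu$ is the controllability index. A minimal realization of $1/s^n$ has $k=n-1$, while one of $(s+1)/s^2$ has $k=2$. The value $k=0$ occurs only when $B$ is onto and $C$ is injective.

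We use the Brunovský form [22] and its dual.

- **Controller basis.** For some $F_0$, the matrix $J_c=A+BF_0$ consists of integrator chains. Coordinate $l$ has a depth $d_l$, which is zero when the input acts on it directly. The space $\mathcal R_i$ is spanned by the basis vectors with $d_l<i$.
- **Observer basis.** For some $L_0$, the matrix $J_o=A+L_0C$ consists of integrator chains. Coordinate $l$ has an order $o_l$, which is zero when it is measured. The space $\mathcal U_j$ is spanned by the basis vectors with $o_l\ge j$.

By (6), $d_l\le k$ and $o_l\le k$. In the respective bases, put $W_h^c=\operatorname{diag}(h^{k-d_l})$ and $W_h^o=\operatorname{diag}(h^{o_l})$. Then

$$hW^c_hJ_c=J_cW^c_h,\quad W^c_hB=h^kB,\quad hW^o_hJ_o=J_oW^o_h,\quad CW^o_h=C. \tag{7}$$

An observer basis vector of order $o$ lies in $\mathcal U_o\subset\mathcal R_{k-o+1}$. Its image under $W^c_h$ is therefore $O(h^{o})$, which gives

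$$\|W_h^c(W_h^o)^{-1}\|\le K\qquad(0<h\le1). \tag{8}$$

### C. Control Objective

We address two problems.

**Problem 1:** Characterize the gains for which some controller admits a certificate.

**Problem 2:** Decide whether every FTISS gain is also the gain of a certificate.

For $k\ge1$, the answer to Problem 1 is the condition

$$\Phi(r):=\int_0^r\Big(\frac{\sigma}{\bar\gamma(\sigma)}\Big)^{1/k}\frac{d\sigma}{\sigma}<\infty\qquad(r>0). \tag{9}$$

For $k=1$ it reads $\int_0 dr/\bar\gamma(r)<\infty$. In that case the gain itself must make $\dot r=-\bar\gamma(r)$ finite-time stable.

## III. A Necessary Condition on the Gain

Fix a certificate with gain $\bar\gamma$. Choose $i+j=k\ge1$, a vector $v\in\mathcal U_j$, and $q\perp\mathcal R_i$ with $q^\top v=1$. The first lemma shows that a state which the error can hide has a small value of $S$.

**Lemma 1.** *There are $K,b_0>0$ such that, for $s>0$ and $0<b\le b_0$,*

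$$Kb\,\tau^j\le\vartheta(s+\tau)\ \text{ for all }\tau\in[0,1]\quad\Longrightarrow\quad S(bv,0)\le s .$$

*Proof.* With $e=-Cx$ the controller receives zero, so $X(t)=(b\exp(At)v,0)$ is a solution. Since $v\in\mathcal U_j$, we have $|e(-\tau)|\le Kb\tau^j$ for $\tau\in[0,1]$. Choose $b_0$ so that on $[-1,0]$ this solution stays in the domain of the certificate and has $S<1$.

Suppose that $f(\tau)=S(X(-\tau))-s-\tau$ satisfies $f(0)>0$. As long as $f\ge0$, we have $|e|\le\vartheta(s+\tau)\le\vartheta(S)$, so $f$ is nondecreasing. Hence $f(1)>0$ and $S(X(-1))>1$, a contradiction. ∎

The second lemma bounds the states that have a small value of $S$. Put $\Gamma=\bar\gamma\circ\vartheta$, and define

$$m(s)=\Gamma(s)\ \text{ if } i=0,\qquad m(s)=\int_0^s t^{i-1}\Gamma(s-t)\,dt\ \text{ if } i\ge1 .$$

**Lemma 2.** *For small $s$, $S(X)\le s$ implies $|q^\top x|\le Km(s)$. For $i\ge1$ and all $s>0$,*

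$$(m^{1/i})'\le\Gamma^{1/i}. \tag{10}$$

*Proof.* For $i=0$ the first claim is (4). For $i\ge1$, take an error-free solution starting from $X$. It satisfies $|x(t)|\le\Gamma(s-t)$ for $t\le s$ and vanishes afterwards. Because $q\perp\mathcal R_i$, we have $(q^\top x)^{(l)}=q^\top A^lx$ for $l\le i$. Taylor's formula at $t=s$ gives the claim.

For $i=1$, (10) is an equality. For $i\ge2$, split the integral below at $t=\tau$ and use the monotonicity of $\Gamma$:

$$m'(s)=(i-1)\int_0^s t^{i-2}\Gamma(s-t)\,dt\le\Gamma(s)\tau^{i-1}+(i-1)\frac{m(s)}\tau .$$

The choice $\tau=(m/\Gamma)^{1/i}$ yields (10). ∎

**Theorem 1.** *Let $k\ge1$. If a loop (3) has a certificate with gain $\bar\gamma$, then (9) holds.*

*Proof.* For small $s$, take $b$ to be twice the bound of Lemma 2. Then $S(bv,0)>s$, so the premise of Lemma 1 fails. Thus there are $s_0,K>0$ such that for each $s\in(0,s_0]$ there is $\tau\in[0,1]$ with

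$$\vartheta(s+\tau)<Km(s)\,\tau^j. \tag{11}$$

Let $\Psi(r)=\int_1^r(\sigma/\bar\gamma(\sigma))^{1/k}d\sigma/\sigma$. We must show that $\Psi$ is bounded below.

*Case $j=0$.* Here $i=k$, and $w=Km$ satisfies $w\ge\vartheta$ on $(0,s_0]$. By (10),

$$\frac{d}{ds}\Psi(w)=k\,\bar\gamma(w)^{-1/k}(w^{1/k})'\le kK^{1/k}.$$

Since $w(0)=0$, (9) follows, together with

$$\Phi(\vartheta(s))\le kK^{1/k}s\qquad(0<s\le s_0). \tag{12}$$

*Case $j\ge1$.* Define

$$M(r)=r^{i/k}\bar\gamma(r)^{j/k},\qquad r_m(s)=M^{-1}(m(s)),\qquad \bar r=\max\{\vartheta,r_m\}.$$

If $i=0$, then $r_m=\vartheta$. If $i\ge1$, monotonicity of $\bar\gamma$ gives, for $r_1<r_2$,

$$\Psi(r_2)-\Psi(r_1)\le k\,\frac{r_2^{1/k}-r_1^{1/k}}{\bar\gamma(r_1)^{1/k}}\le k\,\frac{M(r_2)^{1/i}-M(r_1)^{1/i}}{\bar\gamma(r_1)^{1/i}}.$$

By (10), the upper right derivative of $\Psi(r_m(s))$ is therefore at most $k$ wherever $r_m\ge\vartheta$.

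Take $s$ and $\tau$ as in (11), and let $r_*=\max\{\bar r(s),\vartheta(s+\tau)\}$. The integrand of $\Psi$ equals $(\sigma/M(\sigma))^{1/j}/\sigma$, and $M(\bar r(s))\ge m(s)$. Consequently,

$$\Psi(r_*)-\Psi(\bar r(s))\le j\Big(\frac{\vartheta(s+\tau)}{m(s)}\Big)^{1/j}\le jK^{1/j}\tau .$$

On $[s,s+\tau]$ we have $\vartheta\le r_*$, so the derivative bound applies whenever $r_m>r_*$. Hence

$$\Psi(\bar r(s+\tau))\le\Psi(\bar r(s))+(jK^{1/j}+k)\,\tau. \tag{13}$$

Start from any $s\in(0,s_0)$ and repeat the step $s\mapsto s+\tau$. By (11), the steps are bounded below on $[s,s_0]$, so after finitely many steps we reach $(s_0,s_0+1]$. Summing (13) gives

$$\Psi(\bar r(s))\ge\Psi(\bar r(s_0))-(jK^{1/j}+k)(s_0+1).$$

Since $\bar r(s)\to0$ as $s\to0$, the proof is complete. ∎

## IV. Attaining Every Admissible Gain

The construction uses a linear compensator whose time scale $h$ varies slowly with the size $\rho$ of the state.

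**Lemma 3.** *Assume (9), and let $K_*,\delta>0$ and $0<\eta\le1$. There is a $C^1$ function $h:(0,\infty)\to(0,\infty)$ such that*

$$\Big|\frac{\rho h'(\rho)}{h(\rho)}\Big|\le\eta,\qquad \int_0^1h(\rho)\frac{d\rho}\rho<\infty, \tag{14}$$

$$K_*\rho\,h(\rho)^{-k}\le\bar\gamma(\delta\rho)\qquad(0<\rho\le1). \tag{15}$$

*Proof.* Let $h_0(\sigma)=(K_*\sigma/\bar\gamma(\delta\sigma))^{1/k}$, and set

$$h(\rho)=8\int_0^1h_0(\sigma)\min\{\sigma/\rho,\rho/\sigma\}^\eta\,\frac{d\sigma}\sigma .$$

Differentiation under the integral gives the first part of (14). Tonelli's theorem and (9) give the second. For $\sigma\in[\rho/2,\rho]$, we have $h_0(\sigma)\ge h_0(\rho)/2$ and the kernel is at least $1/2$. Thus $h\ge h_0$ on $(0,1]$, which is (15). ∎

Any $h$ satisfying (14) tends to zero at the origin and obeys $h(\rho)\ge h(1)\rho^\eta$ for $\rho\le1$.

**Lemma 4.** *Let $W_h$ be diagonal with entries $h^{a_l}$, $0\le a_l\le k$. Let $N>0$, and let a matrix $H$ and an inner product satisfy $\langle w,Hw\rangle\le-|w|^2$. Suppose that $h$ satisfies (14) with $\eta\|\operatorname{diag}(a_l)\|\le1/2$. Then*

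$$|W_{h(\rho)}z|=N\rho$$

*defines a continuous positive definite function $\rho(z)$, which is $C^1$ away from zero. Moreover, $\rho(z)\le r$ if and only if $|W_{h(r)}z|\le Nr$.*

*Write $h=h(\rho(z))$ and $w=W_hz$. If $z\neq0$ and $hW_h\dot z=Hw+\Delta$ with $|\Delta|\le N\rho/2$, then*

$$\dot\rho\le-\frac{\rho}{3h}. \tag{16}$$

*Proof.* For $z\neq0$, the derivative of $\log(|W_{h(\rho)}z|/\rho)$ with respect to $\log\rho$ equals $-1+\eta'$, where $|\eta'|\le1/2$. This gives the stated properties of $\rho(z)$. Differentiating the defining equation gives

$$(1-\eta')\frac{\dot\rho}\rho=\frac{\langle w,W_h\dot z\rangle}{|w|^2}\le-\frac1{2h},$$

and (16) follows. ∎

**Theorem 2.** *Let $k\ge1$, and let $\bar\gamma$ satisfy (9). Then some controller of order $n$ gives (3) a certificate with gain $\bar\gamma$. If $C=I$, a static feedback suffices, and $S$ is $C^1$ away from the origin.*

*Proof.* Choose $F_1$, $L_1$ and two inner products so that $J_c+BF_1$ and $J_o+L_1C$ satisfy the condition on $H$ in Lemma 4. The constants $\delta,\eta,N,K_*$ below depend only on these data, and we require $\eta\le1/(2k+2)$. The function $h$ is chosen last, by Lemma 3. We work at levels $\rho$ small enough that $h(\rho)\le1$.

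*Step 1: the controller.* Lemma 4 defines $\rho_c$ from $W^c$ with constant $N$, and $\rho_o$ from $W^o$ with constant $1$. Let

$$\dot{\hat x}=A\hat x+Bu+L(\tilde y),\qquad \tilde y=C\hat x-y-e,\qquad u=\psi(\hat x),$$

where

$$\psi(\hat x)=F_0\hat x+\hat h^{-k-1}F_1W^c_{\hat h}\hat x,\qquad \hat h=h(\rho_c(\hat x)),$$

$$L(\tilde y)=L_0\tilde y+\tilde h^{-1}(W^o_{\tilde h})^{-1}L_1\tilde y,\qquad \tilde h=h(|\tilde y|).$$

Both maps extend continuously by zero at the origin, since $(k+1)\eta<1$. Put $z=\hat x-x$ and $\rho=\max\{\rho_o(z),\rho_c(\hat x)\}$. Write $h=h(\rho)$, and assume $|e|\le\delta\rho$ with $\delta\le1$.

*Step 2: the estimation error.* Let $w=W^o_hz$, so that $|w|\le\rho$. By (7), $\tilde y=Cw-e$. Hence $\beta=|\tilde y|/\rho$ is bounded by a constant, and

$$hW^o_h\dot z=(J_o+L_1C)w-L_1e-hW^o_hL_0e+(Q-I)L_1\tilde y,$$

where $Q=\operatorname{diag}((h/\tilde h)^{o_l+1})$. By (14), the last term has norm at most

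$$K\rho\,\beta\,\big(\exp((k+1)\eta|\log\beta|)-1\big).$$

The factor multiplying $\rho$ tends to zero as $\eta\to0$, uniformly for bounded $\beta$. Fix $\delta$ and $\eta$ so small that the last three terms together have norm at most $\rho/2$. Whenever $\rho=\rho_o$, Lemma 4 gives (16) for $\rho_o$.

*Step 3: the estimate.* The same bounds give $|hW^o_hL(\tilde y)|\le K\rho$. By (8), $|hW^c_hL(\tilde y)|\le K'\rho$, where $K'$ does not depend on $N$. Set $N=2K'$. Whenever $\rho=\rho_c$, (7) yields

$$hW^c_h\dot{\hat x}=(J_c+BF_1)W^c_h\hat x+hW^c_hL(\tilde y),$$

so (16) holds for $\rho_c$.

*Step 4: the certificate.* Away from the origin, $\rho$ is absolutely continuous along solutions. Its derivative agrees almost everywhere with that of an active term of the maximum. Therefore

$$S=3\int_0^\rho h(\sigma)\frac{d\sigma}\sigma,\qquad \vartheta(S)=\delta\rho \tag{17}$$

satisfy $\dot S\le-1$ when $|e|\le\vartheta(S)$. Here $\vartheta$ is extended arbitrarily to a $\mathcal K_\infty$ function. Also $|x|\le|\hat x|+|z|\le K_*\rho h^{-k}$ for some constant $K_*$, and (15) gives (4).

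*Step 5: state feedback.* For $C=I$, take $N=1$, $u=\psi(x+e)$ and $\rho=\rho_c(x)$. If $|e|\le\delta\rho$, then $|W^c_he|\le K\delta\rho$. By the slope bound in the proof of Lemma 4, $\rho_c(x+e)/\rho=1+O(\delta)$, and so $\hat h/h=1+O(\delta)$. It follows that

$$hW^c_h\dot x=(J_c+BF_1)W^c_hx+O(\delta\rho).$$

Choose $\delta$ so that the remainder has norm at most $\rho/4$. Then (16) holds, and (17) is again the required certificate. ∎

**Remark 1.** Under state feedback, (4) and (12) give $S(x)\ge K^{-1}\Phi(\bar\gamma^{-1}(|x|))$. For $\bar\gamma(r)=r\log^p(1/r)$ with $p>k$, this bound is of order $\log^{1-p/k}(1/|x|)$. The choice $h(\rho)=K\log^{-p/k}(1/\rho)$ near zero attains it, so the certified settling time is optimal up to a constant. The bound also shows that, for such gains, $V=S^{1/(1-a)}$ cannot be differentiable at the origin.

## V. Event-Triggered Control and the DoS Assumptions

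Consider now the nonlinear plant

$$\dot x=f_0(x)+G(x)u,\qquad y=x, \tag{18}$$

where $f_0$ and $G$ are locally Lipschitz and $f_0(0)=0$. The controller class and the definitions are unchanged.

**Corollary 1.**

*(a) If $\operatorname{rank}G(0)<n$, the gain of every certificate satisfies $\int_0dr/\bar\gamma(r)<\infty$.*

*(b) If $f_0$ is $C^2$ and the linearization is controllable with index $\nu\ge2$, static feedback attains every gain satisfying (9) with $k=\nu-1$.*

*In particular, in case (b) with $\nu=2$, the condition in (a) is necessary and sufficient.*

*Proof.* (a) Take a unit vector $q=v\perp\operatorname{im}G(0)$, with $i=1$ and $j=0$. The unforced solution through $bv$ has norm at most $Kb$ on $[-1,0]$, so Lemma 1 holds. The input is bounded near the origin, so $|q^\top\dot x|\le K|x|$ and Lemma 2 holds. The case $j=0$ in the proof of Theorem 1 now applies.

(b) In Step 5 we have $|x|\le K\rho h^{-k}$ and $|u|\le K\rho h^{-k-1}$. The nonlinear terms add

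$$O\big(h(|x|^2+|x||u|)\big)=O(\rho^2h^{-2k})$$

to the remainder. This is $o(\rho)$ because $2k\eta<1$. ∎

**Corollary 2.** *For the plant (18), a continuous feedback $u=\psi(x+e)$ with $\psi(0)=0$ and a $C^1$ function $V$ with $V(0)=0$ can be found satisfying (1) and (2) near the origin if and only if $\operatorname{rank}G(0)=n$.*

*Proof.* Assume (1) and (2). By (5), $\bar\gamma(r)\le\alpha_1^{-1}(\mu_1\alpha_1(r))$ for a constant $\mu_1>1$. Since $V$ is $C^1$, also $\alpha_1(r)\le Kr$.

Fix $D>\mu_1$. There are arbitrarily small $r$ with $\alpha_1(Dr)\ge\mu_1\alpha_1(r)$. Otherwise, for some $r_0$ and all $l$, we would have $\alpha_1(r_0D^{-l})\ge\mu_1^{-l}\alpha_1(r_0)$, which contradicts $\alpha_1(r)\le Kr$. For each such $r$ we get $\bar\gamma(r)\le Dr$, and hence

$$\int_{r/2}^r\frac{d\sigma}{\bar\gamma(\sigma)}\ge\frac1{2D}.$$

The integral in Corollary 1(a) thus diverges, so $\operatorname{rank}G(0)=n$.

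Conversely, let $G^+$ be a right inverse of $G(0)$. Take $\psi(y)=-G^+y|y|^{-1/2}$ and $V=|x|^2$. Since $\psi$ is Hölder continuous with exponent $1/2$, near the origin

$$\dot V\le-\tfrac32|x|^{3/2}+K|x||e|^{1/2}\le-V^{3/4}+K'|e|^{3/2}.$$

Thus (1) and (2) hold with $a=3/4$ and $\alpha_1(r)=r^2$. ∎

In this class, the DoS theorem of [1] therefore covers no underactuated plant, including the double integrator. The triggering mechanism of [1] can still be used. Its events may accumulate at the settling time (cf. [21]), but they can be made to accumulate slowly.

**Corollary 3.** *Let $C=I$, $\nu\ge2$ and $p>\nu-1$. There are a static feedback and a certificate such that, without DoS, the mechanism $|e|>\vartheta(S)/4$ steers every small initial state to zero in finite time. It generates $O(\log^{p+1}(1/\varepsilon))$ events before the state enters the ball of radius $\varepsilon$ for good.*

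*Proof.* Use Step 5 with $h(\rho)=\log^{-p/k}(1/\rho)$ near zero, and put $h_l=h(2^{-l})$. By (16), the stage $2^{-l-1}\le\rho\le2^{-l}$ lasts at most $Kh_l$. During this stage $|\dot x|\le K2^{-l}h_l^{-k-1}$, and the threshold is at least $\delta2^{-l-3}$.

Consecutive events in the stage are therefore at least $h_l^{k+1}/K$ apart, so the stage contains $O(h_l^{-k})=O(l^p)$ events. Since $|x|\le K_*\rho h^{-k}$, only $O(\log(1/\varepsilon))$ stages are needed. ∎

## VI. Case Study: The Double Integrator

Consider $\dot x_1=x_2$, $\dot x_2=u$, with $u=\psi(x+e)$. Here $k=1$, so no certificate has gain $r\log(1/r)$. The next result shows that the loop itself can do better, which answers Problem 2.

**Theorem 3.** *A continuous static feedback making the double integrator FTISS with gain $\bar\gamma$ exists if and only if $\bar\gamma(r)/r\to\infty$ as $r\to0$.*

*Proof.* *Necessity.* An error-free solution $x^0$ starting from $(r,0)$ reaches zero by time $T(r)$. Hence $|x^0_2|\ge r/T(r)$ at some instant. The function $x^0-(r,0)$ is a solution starting from the origin with $e\equiv(r,0)$. Thus $\bar\gamma(r)\ge r/T(r)$.

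*The feedback.* For $r>0$, define

$$g(r)=\inf_{0<\sigma\le1}\ \min\Big\{\sigma^{1/3},\frac{\bar\gamma(\sigma)^2}{100\,\sigma}\Big\}\max\{1,r/\sigma\},$$

and extend $g$ as an odd function. Then $g$ is continuous and nondecreasing. The function $\omega(r)=(g(r)/r)^{1/2}$ is nonincreasing and tends to infinity as $r\to0$. For $r\le1$, we have $g(r)\le r^{1/3}$ and $10\,r\omega(r)\le\bar\gamma(r)$. Set

$$\psi(y)=-g(y_1)-3\chi(y)\operatorname{sgn}(y_2)|y_2|^{1/2},$$

where $\chi(y)$ is $2+y_1\operatorname{sgn}(y_2)|y_2|^{-3/2}$ clipped to $[0,1]$. This feedback is continuous and odd. It combines a superlinear spring with a damper that switches on near a terminal sliding curve.

Let $y=x+e$ and $\|e\|\le\varepsilon$, where $\varepsilon>0$. The error-free case follows by letting $\varepsilon\to0$. Take $\varepsilon\le1/256$ and small enough that $\omega(\varepsilon)\ge3$. Put $v_\varepsilon=\varepsilon\omega(\varepsilon)$, so that $v_\varepsilon\le\varepsilon^{2/3}$. The estimates below are derived while $|x|\le1/2$, and they show that this region is not left when the data are small.

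Call $\{|x_2|\le2\varepsilon\}$ the *strip*, and call a maximal time interval spent outside it a *swing*. By symmetry, we describe swings with $x_2>2\varepsilon$.

*Three estimates.*

(i) During a swing, $\dot x_2\le-g(x_1-\varepsilon)$. Hence the energy $x_2^2/2+\int_0^{x_1-\varepsilon}g$ does not increase.

(ii) During a swing, let $b=x_1+(x_2-\varepsilon)^{3/2}$. If $b\ge\varepsilon$, then $y_1\ge-y_2^{3/2}$. This gives $\chi=1$ and $-g(y_1)\le y_2^{1/2}$, so

$$\dot x_2\le-2(x_2-\varepsilon)^{1/2},\qquad \dot b\le x_2-3(x_2-\varepsilon)<0 .$$

(iii) If $|x_2|\le3\varepsilon$ and $x_1\ge2\varepsilon$, then $y_1\ge\varepsilon$, and $\chi=0$ whenever $y_2<0$. Hence $\dot x_2\le-g(\varepsilon)$. Symmetrically, $\dot x_2\ge g(\varepsilon)$ if $|x_2|\le3\varepsilon$ and $x_1\le-2\varepsilon$.

By (iii), a swing can leave the strip only at $x_1\le2\varepsilon$, and it can end only at $x_1\ge-2\varepsilon$. By (ii), a swing that starts from the strip has $b\le3\varepsilon$ throughout. Such a swing can therefore end only in the box

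$$\mathcal B=\{|x_1|\le3\varepsilon,\ |x_2|\le v_\varepsilon\}.$$

*After a visit to $\mathcal B$.* From then on, every swing with $x_2>2\varepsilon$ has $b\le4\varepsilon$, and so $x_1<4\varepsilon$ during it. Thus $x_2\le2\varepsilon$ whenever $x_1\ge4\varepsilon$. By (iii), $x_1$ can exceed $4\varepsilon$ by at most $2\varepsilon^2/g(\varepsilon)\le\varepsilon$. With symmetry, $|x_1|\le5\varepsilon$ at all later times.

Now (i) and $g(6\varepsilon)\le6g(\varepsilon)$ give $x_2^2\le73v_\varepsilon^2$. Hence $|x|\le10v_\varepsilon\le\bar\gamma(\varepsilon)$ from the visit onwards.

*Reaching $\mathcal B$.* Let $r=|x(0)|$. If $r\le\varepsilon$, the solution starts in $\mathcal B$, so assume $\varepsilon<r$. Before reaching $\mathcal B$, the solution passes through at most three stages: an initial swing, a stay in the strip with $|x_1|>2\varepsilon$, and a swing starting from the strip.

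By (iii), the stay in the strip lasts at most $4/\omega(\varepsilon)^2$. Together with (i), this bounds $|x|$ throughout the three stages by some $R=R(r)\ge r$, where $R(r)\to0$ as $r\to0$. It remains to bound the time that a swing spends before it ends or meets $\mathcal B$.

While $\zeta=-x_1-\varepsilon$ is positive and $\zeta\ge4x_2^{3/2}$, we have $\chi=0$ and $\dot x_2\ge\omega(R)^2\zeta$. Thus $\dot\zeta<0$ and $\ddot\zeta\le-\omega(R)^2\zeta$, so this phase lasts at most $\pi/(2\omega(R))$. It cannot be re-entered, because $\zeta-4x_2^{3/2}$ decreases in it.

Afterwards $\dot\zeta\le-(\zeta/4)^{2/3}$, so $x_1\ge-\varepsilon$ within a further time $8R^{1/3}$. Unless the solution meets $\mathcal B$, it then crosses $|x_1|\le\varepsilon$ with speed above $v_\varepsilon$, which takes at most $2/\omega(\varepsilon)$. Once $x_1\ge\varepsilon$, estimate (ii) ends the swing within time $R^{1/2}$.

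Since $\omega(\varepsilon)\ge\omega(R)$, the box is reached by time $K(1/\omega(R)+R^{1/3})$. This bound is independent of $\varepsilon$ and tends to zero with $r$, which proves FTISS. ∎

For example, the double integrator can be made FTISS with a gain equal to $r\log\log(1/r)$ near zero. By Theorem 1, no controller of the form (3) has a certificate with any constant multiple of that gain. A gain-preserving converse Lyapunov theorem is therefore false for FTISS.

## VII. Concluding Remarks

For linear plants with $k\ge1$, condition (9) describes exactly the local gains that a continuous finite-time Lyapunov function can certify. The plant enters only through the integer (6). The same argument shows that, for Lipschitz control-affine plants under continuous state feedback, the Lyapunov assumptions of [1] amount to full actuation.

Several questions remain open. The gains attainable without a certificate were characterized here only for the double integrator under static state feedback. For nonlinear plants whose linearization has index at least three, the two conditions of Corollary 1 do not match. Corollary 3 is an upper bound, and no matching lower bound on the number of events is proved. Finally, controllers with delays or explicit clocks lie outside the class considered.
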